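\documentclass[technote]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]

\begin{document}
\title{In Relative Entropy, Data Augmentation Keeps Pace with Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From any start of finite relative entropy, $n$ iterations of the data augmentation (DA) algorithm leave at most $16$ times the relative entropy that its continuous-time version leaves at time $n$. The underlying inequality yields discrete-time rates from the modified log-Sobolev inequality, on any state space. If a reversible chain satisfies the latter with constant $\rho\leq 1$, and has $L_2$ norm $\lambda$ on functions of mean zero, then its relative entropy decays at the geometric rate $\max\{1-\rho+\epsilon\rho^2,\lambda^2\}$, with a prefactor that depends only on $\epsilon\in(0,1/4]$. For a single DA iteration a factor logarithmic in $1/\rho$ is lost, and this loss is unavoidable.
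\end{abstract}

\section{Background}
To sample from a distribution $\pi$, the {\it data augmentation} (DA) algorithm of Tanner and Wong \cite{TW} regards $\pi$ as the law of $X$ in a pair $(X,Y)$. Each iteration draws $Y$ given the current $X$, and then a new $X$ given $Y$. Yu \cite{Yu} proved that the iterates converge in relative entropy when the joint density is positive and the initial relative entropy is finite. He left the rate of convergence open.

Let $(X_n)$ be a stationary Markov chain with marginal law $\pi$. Densities, integrals and the $L_2$ norm $\|\cdot\|$ are taken with respect to $\pi$, and
$$D(f|g)=\int f\log(f/g),\qquad D(f)=D(f|1).$$
One step of the chain turns a density $f$ into $Pf$, where $Pf(X_1)=E[f(X_0)|X_1]$. We call $P$ a {\it Markov operator}. If the steps are taken at the times of a unit-rate Poisson process, the density at time $t$ is $H_tf$, where $H_t=e^{t(P-I)}$.

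In continuous time, the bound $D(H_tf)\leq e^{-\rho t}D(f)$ for all $t$ and $f$ is equivalent to the {\it modified log-Sobolev inequality} (MLSI)
\begin{equation}
\label{mlsi}
\int (f-Pf)\log f\geq \rho D(f);
\end{equation}
see Bobkov and Tetali \cite{BT}. This inequality is linear in $P$, and there are many tools for proving it, such as discrete curvature (\cite{CDP} \cite{EM}). An algorithm, however, runs in discrete time. There the corresponding quantity is the contraction coefficient
$$\eta(P)=\sup_{0<D(f)<\infty} \frac{D(Pf)}{D(f)}.$$
Write $\rho(P)$ for the best constant in (\ref{mlsi}). The identity
\begin{equation}
\label{ident}
\int (f-Pf)\log f=D(f)-D(Pf)+D(Pf|f)
\end{equation}
gives $1-\eta(P)\leq\rho(P)$. A converse, up to a constant factor, was claimed for DA chains by Del Moral, Ledoux and Miclo \cite{DLM}. Caputo, Chen, Gu and Polyanskiy \cite{CCGP} disproved it by showing that $\rho(P)/(1-\eta(P))$ can be arbitrarily large.

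We show that this defect does not accumulate. Over a whole run it costs only a bounded prefactor, and the MLSI constant appears in the exponent undiminished to first order.

\section{Main Results}
The state space is arbitrary, except that $\pi$ is assumed to take some value other than $0$ and $1$. In (\ref{mlsi}), $f$ ranges over densities bounded away from $0$ and $\infty$. By truncation and lower semi-continuity, such densities also suffice for computing $\eta$. Let $\lambda$ be the norm of $P$ on the functions of mean zero in $L_2(\pi)$.

The chain is reversible if $P$ is self-adjoint. We call $P$ a {\it DA operator} if $P=K^*K$, where $Kf=E[f(X)|Y]$ and $K^*g=E[g(Y)|X]$. The square of any reversible $P$ is a DA operator. So is the random-scan Gibbs sampler with any number of components: let $Y$ record the index to be updated and the values of the other components.

Our main result is the following.

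\begin{theorem}
\label{main}
Let $P$ be reversible. Suppose that, for some $A\geq1$ and $0<\rho\leq 1$,
\begin{equation}
\label{hyp}
\eta(H_t)\leq Ae^{-\rho t},\quad t\geq 0.
\end{equation}
(For $A=1$ this is the MLSI.) Let $0<\epsilon\leq 1/4$. Then, for every density $f$ and $n\geq0$,
\begin{equation}
\label{rate}
D(P^nf)\leq C\max\{1-\rho+\epsilon\rho^2,\lambda^2\}^n D(f),
\end{equation}
where $C$ depends only on $A$ and $\epsilon$. In particular
\begin{equation}
\label{asym}
\lim_{n\rightarrow\infty}\eta(P^n)^{1/n}\leq\max\{1-\rho,\lambda^2\}.
\end{equation}
If $P$ is also positive semi-definite, as every DA operator is, then
\begin{equation}
\label{darate}
D(P^nf)\leq C(1-\rho/2)^{2n}D(f),
\end{equation}
where $C$ depends only on $A$.
\end{theorem}

The rates in (\ref{asym}) and (\ref{darate}) cannot be lowered in general, and (\ref{rate}) fails without reversibility; see Section VI. As a consequence, the time needed to halve the relative entropy is the same on both clocks, up to a constant factor and the effect of near-periodicity.

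\begin{corollary}
\label{half}
For reversible $P$, let $n_*=\inf\{n:\eta(P^n)\leq 1/2\}$ and $t_*=\inf\{t:\eta(H_t)\leq 1/2\}$. Then, with an absolute constant $C$,
$$\frac14\max\Big\{t_*,\frac1{1-\lambda}\Big\}\leq n_*\leq C\max\Big\{t_*,\frac1{1-\lambda}\Big\}.$$
\end{corollary}

Theorem \ref{main} rests on an inequality for individual DA trajectories, which needs no ergodicity assumption. It limits what can be gained by randomizing the number of iterations.

\begin{theorem}
\label{compare}
Let $P$ be a DA operator and $D(f)<\infty$. Let $\tau$ be a random non-negative integer, and put $\bar f=\sum_k\Pr(\tau=k)P^kf$. If $0\leq w\leq\Pr(\tau\leq n)$, then
\begin{equation}
\label{comp}
D(\bar f)\geq\frac12 D(1-w+wP^nf)\geq\frac{w^2}{4}D(P^nf).
\end{equation}
In particular $D(P^nf)\leq 16\,D(H_nf)$ for all $n$, and hence $D(P^nf)\leq 16e^{-\rho(P)n}D(f)$.
\end{theorem}

Our last result determines how far the claim of \cite{DLM} is from the truth. It does not require reversibility.

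\begin{theorem}
\label{step}
Let $P$ be a Markov operator with $\rho=\rho(P)>0$. Suppose that, for some $B\geq 1$ and all $v\in L_2(\pi)$,
\begin{equation}
\label{B}
\|v-Pv\|^2\leq B\left(\|v\|^2-\|Pv\|^2\right).
\end{equation}
Then
$$\frac{\rho}{80B\log(16/\rho)}\leq 1-\eta(P)\leq\rho.$$
Condition (\ref{B}) holds with $B=1$ for a DA operator, with $B=k$ for one sweep of a $k$-component systematic-scan Gibbs sampler, and with $B=(1+\lambda)/(1-\lambda)$ whenever $\lambda<1$.
\end{theorem}

Since $\eta(P)\geq\lambda^2$ always holds, it follows that a Markov operator has $\eta(P)<1$ if and only if $\rho(P)>0$ and $\lambda<1$. For a DA operator the first condition implies the second. The logarithm in Theorem \ref{step} is needed even for DA on three states.

Earlier discrete-time bounds of this kind start from stronger hypotheses: the ordinary log-Sobolev inequality (Miclo \cite{Mic}) or hypercontractivity (Salez \cite{Sal}). For finite reversible chains, Salez, Tikhomirov and Youssef \cite{STY} derive the ordinary inequality from the MLSI. The price is a factor $\log(1/p)$, where $p$ is the smallest positive transition probability, and this factor then enters the exponent. Also for finite reversible chains, Hermon and Peres compare the two clocks in total variation, with an additive error \cite{HP17}, and in terms of worst-case mixing times, including that for relative entropy \cite{HP18}. The bounds above are proportional to the initial relative entropy, and their constants do not involve the state space.

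Section III proves Theorem \ref{compare}. Times $k\leq n$ are handled by Yu's inequality, and the new ingredient, Lemma \ref{future}, handles times $k>n$. Sections IV and V prove the other two theorems.

\section{Proof of Theorem \ref{compare}}
For $u\geq-1$ define
$$\varphi(u)=(1+u)\log(1+u)-u=u^2\int_0^1\frac{1-r}{1+ru}\,{\rm d}r,$$
so that $D(f)=\int\varphi(f-1)$. The integral formula shows that $u^2/2\leq\varphi(u)\leq u^2$ for $u\leq0$, and that $\varphi(wu)\geq w^2\varphi(u)$ for $u\geq0$ and $0\leq w\leq1$. Therefore
\begin{equation}
\label{dilute}
D(1-w+wf)\geq \frac{w^2}{2}D(f),
\end{equation}
which is the second inequality in (\ref{comp}).

In this section $P=K^*K$. Every power factors as $P^j=S^*S$, with $S=P^{j/2}$ for even $j$ and $S=KP^{(j-1)/2}$ for odd $j$. Both $S$ and $S^*$ are positive and preserve constants and integrals. Functions of $Y$ are integrated against the law of $Y$.

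The first lemma is a form of \cite[Lemma 3.3]{Yu}. See also Barron \cite{Bar} and the entropy difference lemma of Gao et al.\ \cite{GJLL}.

\begin{lemma}
\label{past}
If the density $g$ is bounded away from $0$ and $D(g)<\infty$, then $\int g\log P^jg\geq D(P^jg)$ for all $j\geq0$.
\end{lemma}

\begin{IEEEproof}
By Jensen's inequality, applied twice,
$$\int g\log S^*Sg\geq\int g\,S^*(\log Sg)=D(Sg)\geq D(S^*Sg).$$
\end{IEEEproof}

\begin{lemma}
\label{future}
Let $D(f)<\infty$, $0<w<1$ and $g=1-w+wf$. Then, for all $j\geq0$,
$$(1-w)\int(P^jf-1)\log g\geq-\frac12D(g).$$
\end{lemma}

\begin{IEEEproof}
Put $s_0=-\log(1-w)$, $s=s_0+\log g$ and $L=s/s_0$. The functions $s$ and $L$ are non-negative. The integrals below are finite because $\int P^jf\log g\leq D(P^jf)$. For $x,y\geq0$,
$$(x-1)(y-1)=(\sqrt{xy}-1)^2-(\sqrt x-\sqrt y)^2.$$
Together with the Cauchy--Schwarz inequality $S\sqrt{fL}\leq\sqrt{Sf\,SL}$, this gives
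\begin{align}
\int(P^jf-1)\log g&=s_0\int(Sf-1)(SL-1)\nonumber\\
&\geq-s_0\int\big(\sqrt{Sf}-\sqrt{SL}\big)^2\nonumber\\
&\geq-s_0\int\big(\sqrt f-\sqrt L\big)^2.\label{hell}
\end{align}

It remains to bound the last integrand. Let $q(z)=\sqrt{z/(e^z-1)}$, with $q(0)=1$. Since $f=(e^s-1)/(e^{s_0}-1)$, we have $s_0f=(e^s-1)q(s_0)^2$ and $s_0L=(e^s-1)q(s)^2$. Since $(1-w)e^s=g$,
\begin{equation}
\label{qbound}
(1-w)s_0\big(\sqrt f-\sqrt L\big)^2\leq g\,\big(q(s_0)-q(s)\big)^2.
\end{equation}
The formula $q(z)^{-2}=\int_0^1e^{rz}\,{\rm d}r$ shows that $q\leq1$ and $-1/2\leq q'/q\leq0$ on $[0,\infty)$. With $d=s-s_0=\log g$, we claim that
\begin{equation}
\label{claim}
2\big(q(s_0)-q(s)\big)^2\leq d-1+e^{-d}.
\end{equation}
If $d\leq0$, the left side is at most $d^2/2$ and the right side is at least $d^2/2$. If $d>0$, the left side is at most $2(1-e^{-d/2})^2$. This vanishes at $d=0$, and its derivative $2e^{-d/2}(1-e^{-d/2})$ is at most $1-e^{-d}$. So (\ref{claim}) holds.

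Finally $g\,(d-1+e^{-d})=\varphi(g-1)$, and the lemma follows from (\ref{hell})--(\ref{claim}).
\end{IEEEproof}

We can now prove the first inequality in (\ref{comp}). By lower semi-continuity we may assume $0<w<1$. Let
$$g=1-w+wP^nf,\qquad I_k=\int(P^kf-1)\log g.$$
The integrand of $I_n$ is non-negative, and $\int\log g+wI_n=D(g)$. For $k\leq n$, Lemma \ref{past} applied to $1-w+wP^kf$, with $j=n-k$, gives $I_k\geq I_n$. For $k>n$, Lemma \ref{future} applied to $P^nf$ gives $(1-w)I_k\geq-D(g)/2$. Since $D(\bar f|g)\geq0$,
\begin{align*}
D(\bar f)\geq\int\bar f\log g&=\int\log g+\sum_k\Pr(\tau=k)I_k\\
&\geq\int\log g+wI_n-\frac12D(g)=\frac12D(g).
\end{align*}
If $\tau$ is Poisson with mean $n$, then $\bar f=H_nf$ and $\Pr(\tau\leq n)\geq1/2$ (Teicher \cite{Tei}). Taking $w=1/2$ gives the last assertion of the theorem.

\section{Proof of Theorem \ref{main}}
We shall apply Theorem \ref{compare} to $P^2$, with a Poisson time conditioned on its parity. The first task is to show that this conditioning preserves (\ref{hyp}). Giving the Poisson time a mean larger than the number of steps then produces the stated rate.

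To handle signed functions we use the even convex function $\psi(u)=|u|\log(1+|u|)$. It has the following properties.
\begin{itemize}
\item[(a)] $\psi(u)\leq u^2$ for all $u$, and $u^2\leq3\psi(u)$ for $|u|\leq3$.
\item[(b)] $\psi/2\leq\varphi\leq2\psi$ on $[-1,\infty)$.
\item[(c)] If $1+u+a$ is a density, then
$$D(1+u+a)\leq8\int\psi(u)+8\|a\|^2.$$
\item[(d)] If $b\geq0$ and $\beta=\int b\leq1$, then $1+b-\beta$ is a density and $D(1+b-\beta)\leq4\int\psi(b)$.
\end{itemize}
Property (a) follows from concavity of the logarithm. So does (b) for $u\geq0$, because $\varphi(u)=\int_0^u\log(1+r)\,{\rm d}r$. For $u<0$, both $\varphi$ and $\psi$ lie between $u^2/2$ and $u^2$. For (c), use $\psi(u+a)\leq4\psi(u)+4\psi(a)$, which follows from $\psi(2u)\leq4\psi(u)$. For (d), use $\psi(b-\beta)\leq\psi(b)+\psi(\beta)$ and Jensen's inequality.

The next lemma combines $L_2$ decay with decay of the entropy carried by large values. It is in the spirit of Rothaus's tightening argument \cite{Rot}, but nothing is lost in the rate.

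\begin{lemma}
\label{tight}
Let $(Q_t)_{t\geq0}$ be a semigroup of Markov operators, $\rho>0$ and $A_1\geq1$. Suppose that $\|Q_ta\|^2\leq e^{-\rho t}\|a\|^2$ whenever $\int a=0$, and that
\begin{equation}
\label{tail}
\int_{\{Q_tf>4\}}Q_tf\log Q_tf\leq A_1e^{-\rho t}D(f)
\end{equation}
for all densities $f$ and $t\geq0$. Then $\eta(Q_t)\leq A_2e^{-\rho t}$, where $A_2$ depends only on $A_1$.
\end{lemma}

\begin{IEEEproof}
Fix $T<\infty$ and let $\Lambda=\sup_{t\leq T}e^{\rho t}\eta(Q_t)$, which is finite. Choose $M\geq e$ with $384A_1(\log M)/M\leq1/2$, and put $\delta=1/(MA_1)$. Given $f$ with $0<D(f)<\infty$, let $s\geq0$ be the first time at which $d:=e^{-\rho s}D(f)\leq\delta$.

For $t\leq s$ we have
\begin{equation}
\label{early}
D(Q_tf)\leq(2/\delta+A_1)e^{-\rho t}D(f).
\end{equation}
This is trivial if $s=0$. Otherwise $e^{-\rho t}D(f)\geq\delta$, and (\ref{tail}) gives $D(Q_tf)\leq\log4+A_1e^{-\rho t}D(f)$.

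Now let $s\leq t\leq T$. Put $b=(Q_sf-4)_+$ and $\beta=\int b$, and write
$$Q_sf=1+(b-\beta)+a.$$
The function $a$ is $\min(Q_sf,4)-1$ minus its mean. By (a), (b) and (\ref{early}),
$$\|a\|^2\leq6D(Q_sf)\leq6(2/\delta+A_1)d.$$
By (\ref{tail}), both $\beta$ and $\int\psi(b)$ are at most $A_1d\leq1/M$. We can therefore magnify $b$ and still obtain a density, namely $f'=1+M(b-\beta)$. By (d) and the bound $\psi(Mb)\leq M\psi(b)+Mb\log M$,
$$D(f')\leq8A_1dM\log M.$$

Let $g=Q_{t-s}f'$, so that $Q_{t-s}(b-\beta)=(g-1)/M$. The quantity $\psi((g-1)/M)$ is at most $6\varphi(g-1)/M^2$ where $g\leq4$, and at most $(g\log g)/M$ where $g>4$. The definition of $\Lambda$ and (\ref{tail}) give
\begin{align*}
\int\psi\big(Q_{t-s}(b-\beta)\big)&\leq\Big(\frac{6\Lambda}{M^2}+\frac{A_1}{M}\Big)e^{-\rho(t-s)}D(f')\\
&\leq\Big(\frac{\Lambda}{16}+8A_1^2\log M\Big)e^{-\rho t}D(f).
\end{align*}
Using (c) and the $L_2$ bound on $Q_{t-s}a$, we obtain
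$$D(Q_tf)\leq(\Lambda/2+A')e^{-\rho t}D(f),$$
where $A'=64A_1^2\log M+48(2/\delta+A_1)$. By (\ref{early}) this also holds for $t\leq s$. Thus $\Lambda\leq2A'$, for every $T$.
\end{IEEEproof}

Assume now the hypotheses of Theorem \ref{main}, and put $\theta=1-\rho+\epsilon\rho^2$. If $\lambda=1$ then (\ref{rate}) is trivial. If $\theta<\lambda^2<1$, we decrease $\rho$ until $\theta=\lambda^2$, which preserves (\ref{hyp}) and the right side of (\ref{rate}). So we may assume
\begin{equation}
\label{theta}
\max\{\lambda^2,\epsilon\}\leq\theta\leq(1-\rho/2)^2.
\end{equation}
Below, $C$ denotes constants depending only on $A$ and $\epsilon$, and $D(f)<\infty$.

\begin{lemma}
\label{parity}
Let $N$ be Poisson with mean $t\geq1$, let $m$ be an integer, and put $\bar f=E[P^Nf\,|\,N\equiv m \bmod 2]$. Then $D(\bar f)\leq Ce^{-\rho t}D(f)$.
\end{lemma}

\begin{IEEEproof}
Adjoin to the state a uniform sign $z$ that flips at every step. The resulting operator is $\tilde PF(\cdot,z)=P[F(\cdot,-z)]$. We check the hypotheses of Lemma \ref{tight} for $Q_t=e^{t(\tilde P-I)}$.

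A function of mean zero can be written as $F=a(x)+zb(x)$ with $\int a=0$. Then
$$\langle\tilde PF,F\rangle=\langle Pa,a\rangle-\langle Pb,b\rangle\leq\lambda\|F\|^2.$$
Since $\lambda\leq1-\rho/2$, we get $\|Q_tF\|^2\leq e^{-\rho t}\|F\|^2$.

Next let $F$ be a density, and let $F_0$ be its average over $z$. The average of $G=Q_tF$ over $z$ is $G_0=H_tF_0$, and $G\leq2G_0$. Where $G>4$ we have $G_0>2$, and so
$$G\log G\leq2G_0\log(2G_0)\leq C\varphi(G_0-1).$$
Thus (\ref{tail}) follows from (\ref{hyp}) and $D(F_0)\leq D(F)$. Lemma \ref{tight} gives $\eta(Q_t)\leq Ce^{-\rho t}$.

Apply this to the density with $F(\cdot,1)=f$ and $F(\cdot,-1)=1$, for which $D(F)=D(f)/2$. At $z=(-1)^m$ we have $Q_tF=1-p+p\bar f$, where $p=\Pr(N\equiv m)\geq(1-e^{-2t})/2>1/3$. By (\ref{dilute}),
$$D(Q_tF)\geq\frac12D(1-p+p\bar f)\geq\frac1{36}D(\bar f).$$
\end{IEEEproof}

\begin{lemma}
\label{split}
Let $m\geq1$ and $x=\rho^2m$. Then $P^mf=g+a$, where $g$ is a density, $\int a=0$, and
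\begin{align}
D(g)&\leq C(1+x)^{3/2}e^{-\epsilon x}\,\theta^mD(f),\label{gpart}\\
\|a\|^2&\leq e^{C(1+x)}\,\theta^mD(f).\label{apart}
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $\gamma=1-\theta\leq\rho$, and let $N$ be Poisson with mean $t=m/\theta$. Since $t-m=\gamma t$,
$$\Pr(N=m-j)=e^{-\gamma t}\theta^{-m}\cdot\theta^j\,\frac{e^{-m}m^m}{m!}\prod_{i=0}^{j-1}\Big(1-\frac im\Big).$$
For $0\leq j\leq J:=\min\{\sqrt m,1/(2\rho)\}$, both $\theta^j$ and the product are at least $1/2$. At least $J/2$ of these $j$ are even, and $e^{-m}m^m/m!\geq1/(e\sqrt m)$. Hence
$$\Pr(N\leq m\,|\,N\equiv m\bmod2)\geq w:=\frac{e^{-\gamma t}\theta^{-m}}{44\sqrt{1+x}}.$$
By (\ref{theta}), $0\leq\gamma/\theta+\log\theta\leq\gamma^2/\theta\leq\rho^2/\epsilon$. Therefore
\begin{equation}
\label{logw}
0<\log(1/w)\leq C(1+x).
\end{equation}

Let $r\in\{0,1\}$ be the parity of $m$. Apply Theorem \ref{compare} to the DA operator $P^2$ and the density $P^rf$, with $n=(m-r)/2$ and with $\tau$ distributed as $(N-r)/2$ given $N\equiv m$. Write $u=P^mf-1$. By (b), Lemma \ref{parity}, and $(\rho-\gamma)t\geq\epsilon x$,
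\begin{align}
\int\psi(wu)&\leq Ce^{-\rho t}D(f)\nonumber\\
&\leq Cw\sqrt{1+x}\,e^{-\epsilon x}\theta^mD(f).\label{key}
\end{align}

Set $b=(u-1/w)_+$, $g=1+b-\int b$ and $a=P^mf-g$. Note that $\int b\leq1$, because $b\leq P^mf$. The function $a$ is $\min(u,1/w)$ minus its mean, so (a) gives
$$\|a\|^2\leq3w^{-2}\int\psi(wu).$$
Where $u>1/w$ we have $\log(1+u)\leq\log(1/w)+\log(1+wu)$ and $\log(1+wu)>1/2$. So (d) gives
$$D(g)\leq4w^{-1}\big(1+2\log(1/w)\big)\int\psi(wu).$$
Substituting (\ref{logw}) and (\ref{key}) proves both bounds.
\end{IEEEproof}

We finish by iterating this decomposition, in the manner of Doeblin and Fortet \cite{DF}. Choose $R>0$, depending only on $A$ and $\epsilon$, so that the factor $C(1+x)^{3/2}e^{-\epsilon x}$ in (\ref{gpart}) is at most $1/4$ for $x\geq R$. Let $m=\lceil R/\rho^2\rceil$, so that $R\leq\rho^2m\leq R+1$.

Starting from $g_0=f$, write $P^mg_{i-1}=g_i+a_i$ as in Lemma \ref{split}. By induction,
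$$D(g_i)\leq4^{-i}\theta^{im}D(f),\qquad\|a_i\|^2\leq C4^{-i}\theta^{im}D(f).$$
We have
$$P^{jm}f=g_j+\sum_{i=1}^jP^{(j-i)m}a_i.$$
Because $\lambda^2\leq\theta$ and $\sum_i2^{-i}<\infty$, the squared norm of the sum is at most $C\theta^{jm}D(f)$. Then (b) and (c) give $\eta(P^{jm})\leq C\theta^{jm}$. For $1\leq r<m$, Lemma \ref{split} with (b) and (c) gives $\eta(P^r)\leq C\theta^r$. Since $\eta$ is submultiplicative, (\ref{rate}) follows and the limit in (\ref{asym}) exists. Letting $\epsilon\downarrow0$ proves (\ref{asym}).

For bounded $a$ of mean zero, $D(1+sa)\sim s^2\|a\|^2/2$ as $s\rightarrow0$. Hence $\eta(Q)$ is at least the squared norm of $Q$ on functions of mean zero, for any Markov operator $Q$. If $P$ is positive semi-definite, this norm for $H_t$ is $e^{-(1-\lambda)t}$, so (\ref{hyp}) forces $\lambda\leq1-\rho/2$. Then (\ref{darate}) is (\ref{rate}) with $\epsilon=1/4$. This proves Theorem \ref{main}.

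\begin{IEEEproof}[Proof of Corollary \ref{half}]
If $t>t_*$, submultiplicativity gives (\ref{hyp}) with $A=2$ and $\rho=\min\{1,(\log2)/t\}$. The upper bound follows from (\ref{rate}) with $\epsilon=1/4$.

Conversely, let $n_*<\infty$. Then $\eta(P^k)\leq2\cdot2^{-k/n_*}$, and convexity of $D$ yields
$$\eta(H_t)\leq2\exp\big(-t(1-2^{-1/n_*})\big)\leq2e^{-t/(2n_*)}.$$
So $t_*\leq3n_*$. Also $1/2\geq\lambda^{2n_*}\geq1-2n_*(1-\lambda)$, which gives $1/(1-\lambda)\leq4n_*$.
\end{IEEEproof}

\section{Proof of Theorem \ref{step}}
We first verify the listed cases of (\ref{B}). For a DA operator, use the spectral theorem and $(1-z)^2\leq1-z^2$ on $[0,1]$. A Gibbs sweep is a product of $k$ orthogonal projections. The squared norms of the $k$ increments add up to $\|v\|^2-\|Pv\|^2$, and Cauchy--Schwarz applies. If $\lambda<1$, we may assume $\int v=0$, and then $\|v\|+\|Pv\|\leq B(\|v\|-\|Pv\|)$, which implies (\ref{B}).

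The upper bound on $1-\eta(P)$ follows from (\ref{ident}). For the lower bound, let $f$ be bounded away from $0$ and $\infty$, and put
$$\Delta=D(f)-D(Pf),\qquad h=\big\|\sqrt f-\sqrt{Pf}\big\|^2.$$

\begin{lemma}
\label{hlem}
Under (\ref{B}), $h\leq4B\Delta$.
\end{lemma}

\begin{IEEEproof}
Let $v=\sqrt f$ and $V=\|v\|^2-\|Pv\|^2$. Relative entropy dominates squared Hellinger distance, so, as in \cite{Mic},
\begin{align*}
\Delta&=E\Big[f(X_0)\log\frac{f(X_0)}{Pf(X_1)}\Big]\geq E\big(v(X_0)-\sqrt{Pf(X_1)}\big)^2\\
&\geq E\big(v(X_0)-Pv(X_1)\big)^2=V.
\end{align*}
Since $0\leq Pv\leq\sqrt{Pf}$, we have $\|\sqrt{Pf}-Pv\|^2\leq V$. Thus $h\leq2BV+2V\leq4B\Delta$.
\end{IEEEproof}

The obstacle to using the MLSI is the term $D(Pf|f)$ in (\ref{ident}), which can be much larger than $\Delta$. We therefore regularize $f$ first. A regularization is also used in \cite{STY}; here it is done by a resolvent. We need the standard inequality (cf.\ \cite[Lemma 5]{BM})
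\begin{equation}
\label{bm}
\varphi(z-1)\leq(2+\log_+z)(\sqrt z-1)^2,\quad z\geq0.
\end{equation}
To check it, put $z=y^2$. For $y\geq1$ the difference of the two sides is $(3y-1)(y-1)-2(2y-1)\log y$, which is convex and vanishes at $1$ together with its derivative. For $y\leq1$ it is $y^2$ times $3-4/y+1/y^2-2\log y$, which decreases to $0$ as $y\uparrow1$.

Linearizing (\ref{mlsi}) at $f=1$ shows that $\rho\leq4$. Let $r=\rho/16\leq1/4$, $\ell=\log(1/r)$, and
$$g=(1-r)\sum_{k\geq0}r^kP^kf=(1-r)f+rPg.$$
Then $Pg\leq g/r$ and $D(g)\leq D(f)$. The pair $(g,Pg)$ is the image of $(f,Pf)$ under one Markov operator, so $\|\sqrt g-\sqrt{Pg}\|^2\leq h$. By (\ref{bm}),
$$D(Pg|g)\leq(2+\ell)h.$$
Let $J=(1-r)D(f|g)+rD(Pg|g)$. Bounding each relative entropy by the $\chi^2$ divergence gives
$$J\leq\frac r{1-r}\int\frac{(Pg-g)^2}g\leq\frac{r(1+r^{-1/2})^2}{1-r}\,h\leq3h.$$
We have the identity $D(g)=(1-r)D(f)+rD(Pg)-J$. The same identity holds with $(Pf,Pg)$ in place of $(f,g)$, and $J$ does not increase under this substitution. Hence
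\begin{align*}
D(g)&\geq\tfrac34D(f)-3h,\\
D(Pg)&\geq(1-r)D(f)-\Delta-3h.
\end{align*}
Now apply (\ref{mlsi}) and (\ref{ident}) to $g$:
$$\rho\big(\tfrac34D(f)-3h\big)\leq\Delta+rD(f)+(5+\ell)h.$$
By Lemma \ref{hlem} and $\ell\geq\log4$,
$$\tfrac{11}{16}\rho D(f)\leq\Delta+(17+\ell)h\leq(69+4\ell)B\Delta\leq54B\ell\Delta.$$
So $\Delta\geq\rho D(f)/(80B\ell)$, as required.

\section{Remarks}
Neither term in (\ref{asym}) can be lowered. We always have $\eta(P^n)\geq\lambda^{2n}$ for reversible $P$. For the other term, let $\pi$ be non-atomic, and let $Y$ be $X$ erased with probability $\rho$. The DA operator is $Pf=(1-\rho)f+\rho\int f$, which satisfies (\ref{mlsi}) and has $\lambda=1-\rho$. Densities concentrated on small sets show that $\eta(P^n)=(1-\rho)^n$.

The rate in (\ref{darate}) is attained by the same operator on two equally likely points, with erasure probability $\rho/2$. Indeed $\lambda=1-\rho/2$, and (\ref{mlsi}) holds because, for $f=1\pm u$,
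$$\int(f-1)\log f=\sum_{j\geq1}\frac{u^{2j}}{2j-1}\geq\sum_{j\geq1}\frac{u^{2j}}{j(2j-1)}=2D(f).$$

The logarithm in Theorem \ref{step}, and hence a prefactor in Theorem \ref{main}, cannot be avoided. The following chain is modelled on the counterexamples in \cite{CCGP}. Let $Z=e^L$ with $L$ large. Give each of the pairs $(2,b),(1,b),(1,a),(0,a)$ probability $1/Z$, and give the remaining mass to $(0,c)$. Started at $X=2$, the DA chain has relative entropy $L$. After one step it lies in $\{1,2\}$, so its relative entropy is at least $L-\log3$. Thus $1-\eta(P)\leq(\log3)/L$.

To bound $\rho(P)$, take the unnormalized function $f=(1,x,y)$ on $\{0,1,2\}$, and let ${\rm Ent}f=\int f\log(f/\int f)$. Then $\rho(P)$ is the infimum of $\mathcal E/{\rm Ent}f$, where
$$2Z\mathcal E=(x-1)\log x+(y-x)\log(y/x).$$
From ${\rm Ent}f\leq\int\varphi(f-1)$ and from subadditivity of ${\rm Ent}$, respectively,
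\begin{align*}
Z\,{\rm Ent}f&\leq2\varphi(x-1)+\varphi(y-1),\\
Z\,{\rm Ent}f&\leq3+(2x+y)L.
\end{align*}
Let $m=\max(x,y)$. If $\log m\leq4$, then (\ref{bm}) and $(x-y)\log(x/y)\geq(\sqrt x-\sqrt y)^2$ bound $\mathcal E/{\rm Ent}f$ below by a positive absolute constant. Otherwise put $l=\min(\log m,L)\geq4$, so that $Z\,{\rm Ent}f\leq4ml$. If $x\geq m/\sqrt l$, the first term of $2Z\mathcal E$ is at least $(m\log l)/4$. If not, then $y=m$ and the second term is at least this large. Hence $\rho(P)\geq(\log L)/(32L)$ for large $L$. Together with Theorem \ref{step}, this shows that $\rho=\rho(P)\rightarrow0$ and that $1-\eta(P)$ has the exact order $\rho/\log(1/\rho)$.

Reversibility cannot be dropped from (\ref{rate}). By Hoeffding's inequality, there is a list of $d=O(\log N)$ residues modulo $N$ whose empirical distribution has all non-trivial Fourier coefficients at most $1/2$ in modulus. Consider the walk on $\mathbb Z_N$ that adds $1$ at every step and, with probability $N^{-2}$, also adds a random member of the list. Then $\lambda\leq1-N^{-2}/2$. If $S$ is the shift, (\ref{ident}) gives
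$$\int(f-Pf)\log f\geq\tfrac12D(Sf|f)\geq\tfrac12\big\|\sqrt{Sf}-\sqrt f\big\|^2.$$
The last expression is at least $cN^{-2}D(f)$, with $c>0$ absolute, by the log-Sobolev inequality on the cycle \cite{DS}. So (\ref{rate}) would force $\eta(P^n)\rightarrow0$ for $n=N^2\lfloor\sqrt{\log N}\rfloor$. But the list is used only $\lfloor\sqrt{\log N}\rfloor$ times on average in $n$ steps. From a fixed start, the position then has Shannon entropy $O(\sqrt{\log N}\log d)=o(\log N)$, so that $\eta(P^n)\rightarrow1$.

Systematic scans with three or more components need not be reversible, and for them we have proved only Theorem \ref{step}. We have also not determined the best constant in $D(P^nf)\leq16\,D(H_nf)$.

\end{document}
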